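# Proportional weighting of stragglers under ratio consensus: a sharp $n^{2/3}$ threshold on degree-balanced networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adikari and Draper showed that weighting workers by the work they complete is unbiased under perfect consensus and i.i.d. stragglers, even when data distributions differ. We determine how far this extends when the weighted average of the workers' parameters is computed by $m$ rounds of ratio consensus. The workers then minimize a reweighted objective. We call the total variation distance of its weights from uniform the bias. Assume bounded, non-constant i.i.d. batch sizes, Metropolis weights, and $m$ at most a small constant times $n^2$. Over $n$-worker networks in which adjacent workers have comparable degrees, the worst-case bias is
$$\Theta\big(\min\{1,\ m^{-1/2}+n\,m^{-3/2}\}\big).$$
It therefore vanishes exactly when $m/n^{2/3}\to\infty$, although consensus itself can take order $n^2$ rounds. When $m=o(n^{2/3})$, a vanishing fraction of the workers can receive almost all the weight. We also construct networks on which adding consensus rounds raises the bias from nearly zero to nearly one. The lower bounds concern ratio consensus, and not all decentralized algorithms.

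## I. Introduction

In decentralized optimization, $n$ workers minimize the average of their cost functions by alternating between local computation and a few rounds of averaging with their neighbours. If computation has a deadline, worker $i$ finishes a random number $b_i$ of gradient samples. It is natural to give its output the weight $b_i/b$, where $b=\sum_j b_j$.

Adikari and Draper [1] study this proportional weighting when the workers sample from different distributions. They prove that under perfect consensus it converges to the correct optimum if the $b_i$ are i.i.d. The reason is symmetry: $\mathbb E[b_i/b]=1/n$. They leave approximate consensus open.

Under approximate consensus there is an additional difficulty. The iteration in [1] uses the global sum $b$, which no worker knows. The standard way to compute a weighted average without its normalizer is *ratio consensus* [3], [4]. Workers average the weighted messages, average the weights, and divide. With perfect consensus this is exactly the proportional method of [1]. With finitely many rounds the workers are no longer interchangeable, because they occupy different positions in the graph.

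We find the resulting worst-case bias up to constant factors. Throughout, batch sizes are bounded, i.i.d. and non-constant, and consensus uses Metropolis weights. Sec. II reviews earlier work and Sec. III gives the model. In Sec. IV we prove that if adjacent workers have comparable degrees and $m\le n^2$, the bias is
$$O\big(m^{-1/2}+\tau^{1/2}m^{-3/2}\big),$$
where $\tau=O(n^2)$ is the relaxation time of the network. The relevant number of rounds is thus the cube root of the relaxation time. In Sec. V we construct networks that attain this bound for every such straggler distribution, and we compute their weights asymptotically. We also show that the degree condition cannot be dropped, and explain how other implementations avoid the bias.

## II. Related work

The closest system models are those of [1] and of Anytime MiniBatch [2]. The latter runs consensus on whole messages multiplied by $b_i$, as we do. It assumes identical data distributions and divides by the exact $b$. Its analysis uses order $\tau\log(n/\epsilon)$ rounds to reach consensus accuracy $\epsilon$. We are interested in far fewer rounds, so that a single consensus phase is nowhere near convergence.

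The closest convergence result is due to Morral, Bianchi and Fort [5]. They show that stochastic gradient methods with i.i.d. row-stochastic mixing matrices optimize an objective weighted by the stationary distribution of the mean matrix. Proposition 1 below is a convex version of their result, proved with the absolute probability vectors used in, for example, [6]. Our contribution is to determine how far this stationary distribution can be from uniform under proportional weighting.

Convergence to a reweighted objective is also known to occur when some workers are systematically faster than others [7], [8]. Here all workers have the same speed distribution. Subgradient-push [9] carries its denominators from one iteration to the next, and is a different algorithm from the one studied here.

The mechanism in our construction, a periodic asymmetry that turns unbiased noise into drift, is familiar from Brownian ratchets and Parrondo's games [10]. Lemma 2 combines two standard tools: the shortest-path count behind the $O(n^2)$ bounds for Metropolis walks [11], and a Nash-type decay argument [12].

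## III. System model

### A. Worker data and variable computations

Worker $i$ samples data from a distribution $Q_i$. The loss $f(w,X)$ is convex and $L$-Lipschitz in $w\in\mathbb R^d$, and $F_i(w)=\mathbb E_{X\sim Q_i}f(w,X)$ is finite. The goal is to minimize $F=\frac1n\sum_iF_i$. The non-uniform priors $\gamma_i$ of [1] can be included by multiplying the $i$th loss by $n\gamma_i$.

In iteration $k$, worker $i$ averages $b_i^k$ fresh stochastic subgradients at its parameter $w_i^k$ and obtains $\bar g_i^k$. The batch sizes are independent of the data and i.i.d. across workers and iterations. They take values in $\{1,\dots,B\}$, and
$$\nu=\operatorname{Var}(b_i)/(\mathbb Eb_i)^2>0 .$$

### B. Network

The workers form a connected undirected graph. Let $D_i$ be one plus the degree of worker $i$. The Metropolis matrix $P$ has $P_{ij}=1/\max(D_i,D_j)$ on edges, zero on non-edges, and a diagonal chosen so that rows sum to one. It is symmetric, and $P_{ii}\ge1/D_i$. Let $\lambda$ be its second largest eigenvalue modulus and let $\tau=1/(1-\lambda)$.

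The graph is *$\kappa$-balanced* if $D_i\le\kappa D_j$ whenever $i$ and $j$ are adjacent. Regular graphs and bounded-degree graphs are examples.

### C. Consensus phase

Let $\eta$ be the step size. Worker $j$ starts the consensus phase with the pair $\big(b_j^k(w_j^k-\eta\bar g_j^k),\,b_j^k\big)$. After $m$ rounds of averaging with $P$, each worker divides its first component by its second. With $A=P^m$, this gives
$$
w_i^{k+1}=\sum_jM^k_{ij}\,(w_j^k-\eta\bar g_j^k),\qquad M_{ij}^k=\frac{A_{ij}b_j^k}{\sum_lA_{il}b_l^k}. \tag{1}
$$
All workers start at $w^0$. If every entry of $A$ equals $1/n$, then (1) becomes $w^{k+1}=w^k-\eta\sum_j(b_j/b)\bar g_j$, the proportional method of [1].

The matrix $K=\mathbb EM^k$ is stochastic and primitive. Let $\pi$ be its stationary distribution. We define the *bias* as
$$\beta=\frac12\sum_i\Big|\pi_i-\frac1n\Big|.$$

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the distribution of $b_i$ and on $\kappa$. They may change from line to line.

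## IV. Convergence analysis

### A. The limiting objective

We first explain why $\beta$ measures the error of (1). Put $F_\pi=\sum_i\pi_iF_i$ and $\bar w_i=\frac1T\sum_{k<T}w_i^k$.

**Proposition 1.** *There is a finite $H$, depending only on $A$ and $B$, such that for every worker $i$ and every $u\in\mathbb R^d$,*
$$
\mathbb EF_\pi(\bar w_i)-F_\pi(u)\le\frac{\|w^0-u\|^2}{2\eta T}+H\eta L^2. \tag{2}
$$
*The same bound holds for $F$ with the additional term $2\beta L\,\mathbb E\|\bar w_i-u\|$. Conversely, for $f(w,X)=|w-X|$ there are distributions $Q_i$ on $\{0,1\}$ such that, with $\eta=T^{-1/2}$,*
$$\lim_{T\to\infty}\mathbb EF(\bar w_i)-\min F=\beta/2 .$$

*Proof.* Entrywise, $M^k\ge A/B$ and $A^n>0$. Hence products of the $M^k$ contract disagreement geometrically, uniformly over realizations. It follows that $\|w_i^k-w_j^k\|\le H_0\eta L$ for some $H_0=H_0(A,B)$. It also follows that, as $t\to\infty$, all rows of $M^t\cdots M^k$ converge to one probability vector $\phi^k$. This vector satisfies $\phi^k=\phi^{k+1}M^k$ and $\mathbb E\phi^k=\pi$. It is independent of the parameters at iteration $k$.

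Let $y^k=\sum_j\phi_j^kw_j^k$. Then $y^0=w^0$ and $y^{k+1}=y^k-\eta\sum_j\phi_j^k\bar g_j^k$, so
$$
\|y^{k+1}-u\|^2\le\|y^k-u\|^2-2\eta\sum_j\phi_j^k\langle\bar g_j^k,w_j^k-u\rangle+(1+2H_0)\eta^2L^2 .
$$
Condition on all batch sizes, past and future, and on the data before iteration $k$. The conditional mean of $\bar g_j^k$ is a subgradient of $F_j$ at $w_j^k$. The sum above therefore has expectation at least $\mathbb EF_\pi(w_i^k)-F_\pi(u)-H_0\eta L^2$. Summing over $k$ and using convexity gives (2). The statement for $F$ holds because $F-F_\pi$ is $2\beta L$-Lipschitz.

For the converse we may assume $\beta>0$. Let $I=\{i:\pi_i>1/n\}$, so that $\beta=\pi(I)-|I|/n$. Set
$$\sigma_i=\mathbf 1_{i\in I}-\tfrac12\big(\pi(I)+|I|/n\big),\qquad Q_i(0)=\tfrac12(1+\sigma_i).$$
On $(0,1)$ the slope of $F_i$ is $\sigma_i$, so $F_\pi$ has slope $\beta/2$ and $F$ has slope $-\beta/2$. Thus $F_\pi(w)-F_\pi(0)\ge\beta|w|/2$ for all $w$, and (2) gives $\mathbb E|\bar w_i|\to0$. Finally, $F(0)-\min F=\beta/2$. ∎

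### B. The mean consensus matrix

Suppose all entries of $A$ are at most $\alpha\le1$, and put $r_i=\sum_lA_{il}^2\le\alpha$. The entries of $K$ differ from those of $A$ by a relative amount $O(\alpha)$. The next lemma shows that this first-order change preserves reversibility, and identifies the leading term that does not.

**Lemma 1.** *We can write $K_{ij}=z_iS_{ij}e^{\varepsilon_{ij}}$, where $S$ is symmetric, $z_i\in[1/B,B]$, and*
$$
S_{ij}=A_{ij}e^{O(A_{ij})},\qquad z_i=1+\nu r_i+O(\alpha^2),\qquad \varepsilon_{ij}=-2\nu^2A_{ij}r_i+O(A_{ij}\alpha^2).
$$

*Proof.* Rescale the batch sizes to have mean one, so that they lie in $[1/B,B]$. Put $\xi_l=b_l-1$ and $\nu_3=\mathbb E\xi_l^3$. Fix $i,j$, write $a=A_{ij}$, and let
$$Z=\sum_lA_{il}\xi_l,\qquad Z'=Z-a\xi_j .$$
Each of $Z,Z'$ has mean zero, second moment $\nu r_i+O(\alpha^2)$, and third and fourth moments $O(\alpha^2)$. Both $1+Z$ and $1+Z'$ are at least $1/B$. Taylor's theorem with a fourth-order remainder gives, for $k=1,2,3$,
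$$\mathbb E(1+Z)^{-k}=1+\tfrac12k(k+1)\nu r_i+O(\alpha^2),$$
and the same expansion holds for $Z'$. Define $z_i=\mathbb E(1+Z)^{-1}$.

Next expand in $a\xi_j$, which is independent of $Z'$:
$$
\begin{aligned}
\mathbb E\frac{\xi_j}{1+Z}&=-\nu a\,\mathbb E(1+Z')^{-2}+\nu_3a^2\,\mathbb E(1+Z')^{-3}+O(a^3)\\
&=-\nu a(1+3\nu r_i)+\nu_3a^2+O(a\alpha^2).
\end{aligned}
$$
Since $K_{ij}=a\,\mathbb E[(1+\xi_j)/(1+Z)]$, for $a>0$ we obtain
$$\frac{K_{ij}}{z_ia}=1-\nu a+\nu_3a^2-2\nu^2ar_i+O(a\alpha^2).$$
The left side is a weighted mean of $b_j$ and so lies in $[1/B,B]$. Its logarithm is therefore
$$\psi(a)-2\nu^2ar_i+O(a\alpha^2),\qquad\text{where }\psi(a)=-\nu a+(\nu_3-\nu^2/2)a^2 .$$
Take $S_{ij}=A_{ij}e^{\psi(A_{ij})}$, and set $\varepsilon_{ij}=0$ when $A_{ij}=0$. ∎

With $x_i=\pi_iz_i$, the equation $\pi K=\pi$ becomes
$$
\sum_jS_{ij}\big(x_ie^{\varepsilon_{ij}}-x_je^{\varepsilon_{ji}}\big)=0\qquad\text{for every }i. \tag{3}
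$$

### C. Upper bound on the bias

We need two properties of Metropolis matrices.

**Lemma 2.** *Every connected graph has $\tau\le24n^2$. If the graph is $\kappa$-balanced, then $\max_{i,j}A_{ij}\le C(n^{-1}+m^{-1/2})$.*

*Proof.* For $u\in\mathbb R^n$ let
$$\mathcal E(u)=\|u\|^2-\|Pu\|^2=\sum_{i,j}P_{ij}\big(u_j-(Pu)_i\big)^2 .$$
For an edge $ij$ we have $P_{ii}\ge P_{ij}$, so row $i$ contributes at least $P_{ij}(u_i-u_j)^2/2$. Cauchy–Schwarz along a simple path $i_0,\dots,i_\ell$ gives
$$
(u_{i_0}-u_{i_\ell})^2\le4\,\mathcal E(u)\sum_{k=0}^\ell D_{i_k}. \tag{4}
$$
If the path is a shortest path, each worker lies in at most three of its closed neighbourhoods, so the sum is at most $3n$. A unit eigenvector orthogonal to $\mathbf 1$ has two entries that differ by at least $n^{-1/2}$. Hence $1/n\le12n(1-\lambda^2)$, which proves the first claim.

Now let $u$ be a probability vector with largest entry $u_{i_0}=\mu>2/n$. We show that $\mathcal E(u)\ge c\mu^3$.

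Suppose first that $D_{i_0}\ge4/\mu$. At most $2/\mu$ entries of $Pu$ reach $\mu/2$. So at least half of the closed neighbourhood of $i_0$ satisfies $(Pu)_i<\mu/2$. Each such $i$ has $P_{ii_0}\ge1/(\kappa D_{i_0})$, and thus $\mathcal E(u)\ge\mu^2/(8\kappa)$.

Otherwise, take a shortest path from $i_0$ to the complement of $I=\{i:u_i\ge\mu/2\}$. Here $|I|\le2/\mu<n$. The closed neighbourhoods of $i_0,\dots,i_{\ell-2}$ lie in $I$, so their sizes sum to at most $6/\mu$. By balance, each of the last two sizes is at most $6\kappa^2/\mu$; when $\ell=1$ this uses $D_{i_0}<4/\mu$. Now (4) gives $\mathcal E(u)\ge c\mu^3$.

Let $R_k$ be the squared norm of a fixed column of $P^k$. It is non-increasing in $k$ and is at most the largest entry of that column. While $R_k>2/n$, we have $R_{k+1}\le R_k-cR_k^3$, and hence $R_{k+1}^{-2}\ge R_k^{-2}+2c$. Therefore $R_k\le\max\{2/n,(1+2ck)^{-1/2}\}$. Applying Cauchy–Schwarz to $A=P^{\lfloor m/2\rfloor}P^{\lceil m/2\rceil}$ finishes the proof. ∎

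**Theorem 1.** *On every connected graph, with $\alpha=\max_{i,j}A_{ij}$,*
$$
\beta\le C\Big(\alpha+\frac{\alpha^2}{\sqrt{1-\lambda^m}}\Big). \tag{5}
$$
*If the graph is $\kappa$-balanced and $m\le n^2$, then*
$$
\beta\le C\big(m^{-1/2}+\tau^{1/2}m^{-3/2}\big). \tag{6}
$$

*Proof.* Multiply (3) by $x_i$, sum over $i$, and symmetrize. Since $\varepsilon_{ij}=O(\alpha^2)$,
$$\sum_{i,j}S_{ij}(x_i-x_j)^2\le C\alpha^2\sum_{i,j}S_{ij}(x_i+x_j)|x_i-x_j| .$$
Cauchy–Schwarz and $S_{ij}\asymp A_{ij}$ give $\sum_{i,j}A_{ij}(x_i-x_j)^2\le C\alpha^4\|x\|^2$. The left side is at least $2(1-\lambda^m)\|x-\bar x\mathbf 1\|^2$, where $\bar x$ is the mean entry of $x$. Hence
$$\|x-\bar x\mathbf 1\|\le\zeta\|x\|,\qquad \zeta=C\alpha^2/\sqrt{1-\lambda^m}.$$
If $\zeta>1/2$, then (5) is trivial. Otherwise $\|x\|\le2\sqrt n\,\bar x$, and so $\|x-\bar x\mathbf 1\|_1\le2\zeta n\bar x$. Since $z_i=1+O(\alpha)$, we also have $\|x-\pi\|_1=O(\alpha)$ and $n\bar x=1+O(\alpha)$. The triangle inequality proves (5).

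For (6), use $\alpha\le Cm^{-1/2}$ from Lemma 2 and $1-\lambda^m\ge\frac12\min\{1,m/\tau\}$. ∎

Without the cancellation in Lemma 1, the same argument would give $\alpha$ in place of $\alpha^2$, and so $\tau^{1/2}$ rounds in place of $\tau^{1/3}$. We show next that there is no further cancellation.

## V. Optimal number of consensus rounds

### A. A chain of racks

Take $3N$ cliques $V_1,\dots,V_{3N}$, which we call *racks*. Their sizes $s_a$ satisfy
$$sv_a\le s_a\le sv_a+2,\qquad (v_1,v_2,\dots)=(1,2,3,1,2,3,\dots).$$
The slack of two lets us choose the number of workers exactly. Each rack has one *gateway* $o_a$, and its other workers are *ordinary*. The only edges between racks are the bridges $o_ao_{a+1}$. We call each consecutive group of racks with $v=1,2,3$ a *period*. The graph is $4$-balanced.

Define
$$
\delta=\frac m{s^2}+\frac1s,\qquad
\rho=\begin{cases}\dfrac{\nu^2}{6s^2},&m=1,\\[3mm] \nu^2\Big(\dfrac{13\,m}{108\,s^4}+\dfrac1{4ms^3}\Big),&m\ge2.\end{cases}
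$$

**Theorem 2.** *There is a $\delta_0\in(0,1)$, depending only on the distribution of $b_i$, such that the following holds for all $N\ge1$ whenever $\delta\le\delta_0$. There are numbers $U_1,\dots,U_{3N}$ with*
$$
\log\pi_i=U_a-\frac{\nu}{s_a}+O\Big(\frac\delta s\Big)\qquad(i\in V_a), \tag{7}
$$
$$
U_{a+1}-U_a=O(\rho),\qquad U_{a+3}-U_a=-(1+O(\delta))\,\rho . \tag{8}
$$

The weights thus decay geometrically along the chain, although $P$ is symmetric and the stragglers are i.i.d. We prove this in the next two subsections, always taking $\delta_0$ sufficiently small.

### B. Entries of the consensus matrix

Let $e_i=1$ if $i$ is a gateway and $e_i=0$ otherwise. The bridge weights are
$$p_a=P_{o_ao_{a+1}}=\frac{1+O(1/s)}{s\max(v_a,v_{a+1})}.$$
Put $t_a=1/m+1/s_a$ and $t=1/m+1/s$. Let $q_a=p_a$ if $m=1$, and
$$q_a=p_a\Big[\frac m{s_as_{a+1}}+\frac1m\Big(\frac1{s_a}+\frac1{s_{a+1}}\Big)\Big]\qquad\text{if }m\ge2 .$$
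Directly from the definitions,
$$
q_a\asymp s\rho,\qquad \rho=O(s^{-2}),\qquad \delta/s^2=O(m\rho),\qquad t\delta/s^2=O(\rho). \tag{9}
$$

**Lemma 3.** *All entries of $A$ are at most $3/s$, and the following hold.*

1. *For $i\in V_a$, we have $r_i=(1+O(\delta))/s_a$. Row $i$ of $A$ has mass $1-O(\delta)$ on the ordinary workers of $V_a$, and mass at most $(C\delta)^\ell$ on a rack at distance $\ell\ge1$.*

2. *Summing over $i\in V_a$ and $j\in V_{a+1}$, we have, up to factors $1+O(\delta)$,*
$$\sum A_{ij}=mp_a,\quad\sum e_iA_{ij}=mp_at_a,\quad\sum e_jA_{ij}=mp_at_{a+1},\quad\sum A_{ij}^2=mp_aq_a .$$

3. *Summing over $i\in V_a$ and $j\in V_{a+\ell}$ with $\ell\ge2$,*
$$\sum A_{ij}\le(C\delta)^{\ell-1}\frac ms,\quad\sum(e_i+e_j)A_{ij}\le(C\delta)^{\ell-1}\frac{mt}s,\quad\sum A_{ij}^2\le(C\delta)^{\ell-1}m\rho .$$

*Proof.* Write $P=P_0+P_1$, where $P_1$ contains the bridge entries, each at most $1/s$. All entries of $P$ are at most $3/s$. The same is then true of $P^k$ and $P_0^k$ for $k\ge1$.

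*Walks with no crossing.* Within $V_a$, every entry of $P_0$ is $1/s_a+O(s^{-2})$, except possibly the diagonal entry at the gateway. Every entry of $P_0^2$ within $V_a$ therefore has this form. Mass leaves a rack only through its gateway, so for $k\le m$ the row sums of $P_0^k$ are at least $1-2/s-6m/s^2$. Writing $P_0^k=P_0^{k-2}P_0^2$ for $k\ge2$, we get
$$
(P_0^k)_{ij}=\frac{1+O(\delta)}{s_a}\qquad(i,j\in V_a,\ 1\le k\le m), \tag{10}
$$
unless $k=1$ and $i=j=o_a$.

The matrix $A-P_0^m$ is nonnegative and has row sums $O(\delta)$. This proves the claims about $r_i$ and the mass within $V_a$. For $m=1$ the remaining claims are immediate, so assume $m\ge2$. Define
$$W_{ij}=\frac{m+se_i+se_j}{s^3}+\frac{e_ie_j}{s}.$$

*Walks with one crossing.* For $i\in V_a$ and $j\in V_{a+1}$, these contribute
$$p_a\sum_{k=0}^{m-1}(P_0^k)_{io_a}(P_0^{m-1-k})_{o_{a+1}j}=A^\circ_{ij}+O(\delta W_{ij}),$$
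where
$$A^\circ_{ij}=p_a\Big[\frac{m-2}{s_as_{a+1}}+\frac{e_i}{s_{a+1}}+\frac{e_j}{s_a}\Big].$$
This follows from (10). The terms excluded from (10) cause an error $O((e_i+e_j)/s^3+e_ie_j/s^2)$, which is $O(\delta W_{ij})$.

*Walks with $h\ge2$ crossings.* The choices of direction and the bridge weights contribute at most $(2/s)^h$. Let $k_0+\dots+k_h=m-h$ be the numbers of steps taken within racks. A stay with $k_l\ge1$ contributes a factor at most $3/s$. A stay with $k_l=0$ contributes $e_i$ if $l=0$, $e_j$ if $l=h$, and $1$ otherwise. Summing one factor freely over $k_l$ gives at most $1+3m/s\le3s\delta$. Since any one stay is determined by the others, we obtain the following bounds.

- Terms with $k_0\ge1$ sum to at most $(3/s)(3s\delta)^{h-1}(e_j+3m/s)$.
- Terms with $k_0=0$ and some $k_l\ge1$ sum to at most $e_ih(3/s)(3s\delta)^{h-1}$.
- The term with all $k_l=0$, if present, is at most $e_ie_j\le e_ie_j(s\delta)^{h-1}$.

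After multiplication by $(2/s)^h$, the total is at most $(C\delta)^{h-1}W_{ij}$. Summing over $h$, we find that for racks at distance $\ell$,
$$
A_{ij}=A^\circ_{ij}+O(\delta W_{ij})\quad(\ell=1),\qquad A_{ij}\le(C\delta)^{\ell-1}W_{ij}\quad(\ell\ge2). \tag{11}
$$

*Summation.* Over any pair of racks,
$$\sum W_{ij}=O(m/s),\qquad\sum(e_i+e_j)W_{ij}=O(mt/s),\qquad\sum W_{ij}^2=O(m\rho+s^{-2}).$$
Each row of $W$ has sum $O(\delta)$ over one rack, and $A^\circ_{ij}=O(W_{ij})$. Together with (9) and (11), these bounds prove part 3 and the rest of part 1.

For part 2, direct summation gives
$$
\sum A^\circ_{ij}=mp_a,\qquad\sum e_iA^\circ_{ij}=p_a\Big(1+\frac{m-1}{s_a}\Big),\qquad
\sum(A^\circ_{ij})^2=p_a^2\Big[\frac{m^2-2}{s_as_{a+1}}+\frac1{s_a}+\frac1{s_{a+1}}\Big],
$$
and the sum with $e_j$ is analogous. The three linear sums in part 2 now follow from (11).

In the sum of squares, the pairs other than $(o_a,o_{a+1})$ have $\sum W_{ij}^2=O(m\rho)$, so they cause an error $O(\delta m\rho)$. At the remaining pair, both $A$ and $A^\circ$ are $O(\delta/s)$. Their squares are $O(\delta m\rho)$ by (9). Since $mp_aq_a\asymp m\rho$, this proves part 2. ∎

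### C. Proof of Theorem 2

We turn on the irreversible term gradually. For $\theta\in[0,1]$, let $x(\theta)$ be the stationary distribution of the irreducible continuous-time chain with rates $S_{ij}e^{\theta\varepsilon_{ij}}$. It is positive and continuous in $\theta$. It is uniform at $\theta=0$, and by (3) it is proportional to $(\pi_iz_i)_i$ at $\theta=1$.

The ordinary workers of a rack are interchangeable, so we may write
$$\log x_i(\theta)=X_a+e_iy_a\qquad(i\in V_a).$$
Let $\Lambda=\max_a|X_{a+1}-X_a|$ and $Y=\max_a|y_a|$. We first assume that $\Lambda+Y\le\delta$, and remove this assumption in step 3.

Put $\omega_{ij}=\varepsilon_{ij}-\varepsilon_{ji}$. By Lemmas 1 and 3, for $i\in V_a$ and $j\in V_{a'}$,
$$
\omega_{ij}=-2\nu^2A_{ij}\Big(\frac1{s_a}-\frac1{s_{a'}}+O\Big(\frac\delta s\Big)\Big). \tag{12}
$$
The net flow from $i$ to $j$ is $J_{ij}=S_{ij}(x_ie^{\theta\varepsilon_{ij}}-x_je^{\theta\varepsilon_{ji}})$. If both workers are within $\ell\ge1$ racks of $V_a$, the mean value theorem gives
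$$
e^{-X_a}J_{ij}=A_{ij}\,e^{O(\ell\delta)}\big(\log x_i-\log x_j+\theta\omega_{ij}\big). \tag{13}
$$

*1) Balance at a gateway.* Stationarity gives $\sum_jJ_{o_aj}=0$. In (13), the ordinary workers of $V_a$ together contribute $(1+O(\delta))y_a+O(\delta/s^2)$. A rack at distance $\ell$ contributes at most $(C\delta)^\ell(\ell\Lambda+Y+s^{-2})$ in absolute value. Hence $Y\le C\delta(\Lambda+Y+s^{-2})$. Absorbing the term in $Y$ and using (9), we get
$$
Y\le C\delta(\Lambda+s^{-2}),\qquad tY\le C(\delta\Lambda+\rho). \tag{14}
$$

*2) Balance across a bridge.* The total net flow from $V_1\cup\dots\cup V_a$ to the other racks is zero. Divide it by $mp_ae^{X_a}$. By (12), (13) and part 2 of Lemma 3, the pairs in $V_a\times V_{a+1}$ contribute
$$X_a+t_ay_a-X_{a+1}-t_{a+1}y_{a+1}-2\theta\nu^2q_a\Big(\frac1{s_a}-\frac1{s_{a+1}}\Big)+O\big(\delta(\Lambda+tY+\rho)\big).$$
At most $\ell$ pairs of racks at distance $\ell\ge2$ straddle the bridge. By part 3, each contributes at most $(C\delta)^{\ell-1}(\ell\Lambda+tY+\rho)$ in absolute value. Their total is therefore within the error term above. Setting $U_a=X_a+t_ay_a$ and using (14),
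$$
U_{a+1}-U_a=-2\theta\nu^2q_a\Big(\frac1{s_a}-\frac1{s_{a+1}}\Big)+O\big(\delta(\Lambda+\rho)\big). \tag{15}
$$

*3) Removing the assumption.* We have $|U_a-X_a|\le tY$. So (9), (14) and (15) give $\Lambda\le C(\delta\Lambda+\rho)$, and therefore
$$
\Lambda=O(\rho),\qquad Y=O(\delta/s^2). \tag{16}
$$
In particular, $\Lambda+Y\le C/s^2\le\delta/2$. We have shown that $\Lambda+Y$ never lies in $(\delta/2,\delta]$. It is continuous in $\theta$ and zero at $\theta=0$, so the assumption holds for all $\theta\in[0,1]$. None of the constants depends on $N$.

*4) Summing over a period.* Take $\theta=1$. Lemmas 1 and 3 give $\log z_i=\nu/s_a+O(\delta/s)$ for $i\in V_a$. With (16), this proves (7) after adding a common constant to the $U_a$. Equations (15) and (16) also give the first part of (8).

Any three consecutive bridges have $(v_a,v_{a+1})$ equal to $(1,2),(2,3),(3,1)$ in some order. The corresponding values of
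$$\chi_a=\frac{1/v_a-1/v_{a+1}}{\max(v_a,v_{a+1})}$$
are $\frac14,\frac1{18},-\frac29$. Summing over these bridges,
$$\sum\chi_a=\frac1{12},\qquad\sum\frac{\chi_a}{v_av_{a+1}}=\frac{13}{216},\qquad\sum\chi_a\Big(\frac1{v_a}+\frac1{v_{a+1}}\Big)=\frac18 .$$
Use the first sum when $m=1$ and the other two when $m\ge2$. In both cases,
$$2\nu^2\sum q_a\Big(\frac1{s_a}-\frac1{s_{a+1}}\Big)=(1+O(1/s))\,\rho .$$
Adding (15) over the three bridges proves the second part of (8). ∎

### D. Comparison of the bounds

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$\beta\asymp\min\{1,\ 1/s+N\rho\}.$$
*The workers outside the first $k$ periods have total weight at most $Ce^{-k\rho/2}$. If $N\rho\to\infty$, a vanishing fraction of the workers has weight tending to one, and $\beta\to1$.*

*Proof.* By (7) and (8), the values $\log\pi_i$ lie in an interval of length $O(1/s+N\rho)$. This gives the upper bound.

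For the lower bound, note that $|\log\pi_i-\log\pi_j|\ge h$ forces one of $\pi_i,\pi_j$ to differ from $1/n$ by at least $(1-e^{-h/2})/n$. So $cn$ disjoint such pairs give $\beta\ge c\min\{1,h\}$.

First pair $s$ workers in each rack having $v_a=1$ with $s$ workers in the next rack. By (7) and (8), we may take $h=\nu/(4s)$. This settles the case $N=1$. For $N\ge2$, use a second pairing: for $0\le k<\lfloor N/2\rfloor$, pair $s$ workers of rack $3k+1$ with $s$ workers of rack $3(k+\lfloor N/2\rfloor)+1$. The logarithms in these pairs differ by at least $N\rho/6-C\delta/s$. The larger of the two separations is at least $c(1/s+N\rho)$.

Finally, the weight of period $j+k$ is at most $Ce^{-k\rho/2}$ times the weight of period $j$. Summing over $j$ gives the tail bound. If $N\rho\to\infty$, take $k=\lceil\sqrt{N/\rho}\,\rceil$, so that $k\rho\to\infty$ and $k/N\to0$. ∎

We can now state the main result.

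**Theorem 3.** *Fix a bounded, non-constant distribution of positive batch sizes, and fix $\kappa\ge4$. Let $\beta^*(n,m)$ be the largest bias of (1), with Metropolis weights, over connected $\kappa$-balanced graphs on $n$ workers. There is a $c_0>0$ such that for all $1\le m\le c_0n^2$,*
$$\beta^*(n,m)\asymp\min\Big\{1,\ \frac1{\sqrt m}+\frac n{m^{3/2}}\Big\}.$$
*Moreover, $\beta^*(n,m)\to1$ if $m=o(n^{2/3})$.*

*Proof.* The upper bound is (6) combined with $\tau\le24n^2$.

For the lower bound let $s_*=\lceil2\sqrt m/\delta_0\rceil$. For small $c_0$ we have $n\ge6s_*$. Put $N=\lfloor n/(6s_*)\rfloor$ and $s=\lfloor n/(6N)\rfloor$. Then $s_*\le s\le2s_*$, and so $\delta\le\delta_0$. Since $n-6sN<6N$, adding at most two workers to each rack gives a chain with exactly $n$ workers. For this chain,
$$s\asymp\sqrt m,\qquad N\asymp n/\sqrt m,\qquad\rho\asymp1/m .$$
Both claims follow from Corollary 1. ∎

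Because $\tau^{1/2}\le5n$, these networks also show that the dependence on $\tau$ in (6) is sharp.

The rate $\rho$ is not monotone in $m$, and this has a further consequence.

**Corollary 2.** *Consider a chain with $N=s^3$ periods, and let $s\to\infty$. With $m=\lceil s^{1/2}\rceil$ rounds the bias tends to zero. On the same networks, with $m=\lceil s^{3/2}\rceil$ rounds, it tends to one.*

*Proof.* In both cases $\delta\to0$. In the first, $N\rho\asymp s^{-1/2}$. In the second, $N\rho\asymp s^{1/2}$. Apply Corollary 1. ∎

### E. Role of the assumptions

*1) The degree condition is needed.* Without it, even $m=n$ rounds can leave a constant bias. Let $n$ be even. Take a clique on $n/2$ workers and attach $n/2$ leaves to one of them, the hub. The hub's row of $P$ is uniform, and a walk at a leaf moves with probability $1/n$ per round. For $m=n$ and a leaf $i$, this gives
$$A_{ij}=\Big(1-\frac1n\Big)^n\mathbf 1_{j=i}+\frac1n\Big(1-\frac1n\Big)^{n-1}\mathbf 1_{j=\text{hub}}+\frac{1-(1-1/n)^{n-1}}{n}.$$
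All other rows of $A$ have entries at most $3/n$.

Normalize $\mathbb Eb_1=1$. By the law of large numbers, $z_i\to1$ at non-leaves. At leaves,
$$z_i\to z=\mathbb E\big(e^{-1}b_1+1-e^{-1}\big)^{-1},$$
and $z>1$ by Jensen's inequality. Lemma 1 with $\alpha=1$ gives $K_{ij}=z_iA_{ij}(1+O(1/n))$ for $i\ne j$. The hub has weight $O(1/n)$, because its column of $K$ is $O(1/n)$.

Let $\pi_{\rm L}$ be the weight of a leaf and $\pi_{\rm C}$ that of a clique worker other than the hub. The entries of $A$ between these two classes sum to order $n$. Flow balance at the set of leaves therefore gives $n(z\pi_{\rm L}-\pi_{\rm C})\to0$. Also $n(\pi_{\rm L}+\pi_{\rm C})\to2$. Hence $\beta\to(z-1)/(2z+2)>0$.

*2) Changing the weight function does not help.* The analysis of $\pi$ uses only that the weights in $M^k$ are i.i.d., non-constant, and bounded above and away from zero. Theorem 3 therefore also holds, with different constants, when $b_j$ is replaced in $M^k$ by any positive function of $b_j$ that is not almost surely constant. Within this family, only equal weighting is unbiased for every network and every $m$.

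*3) Changing the implementation does help.* The bias arises because random weights enter the mixing of the parameters. Consider instead
$$w_i^{k+1}=\sum_jA_{ij}\big(w_j^k-\eta\,h_j^k\,\bar g_j^k\big),$$
where $h_j^k\ge0$ is a bounded function of the current batch sizes with mean one. The proof of (2), with $\phi^k$ uniform, then gives convergence for $F$ itself. One choice is $h_j=nb_j/b$, which is the iteration of [1] and requires the exact $b$. Another is $b_j$ divided by the plain average of the batch sizes in the closed neighbourhood of $j$. This has mean one by the symmetry argument of [1]. It uses only local information, but in general it does not reduce to proportional weighting as $m\to\infty$.

## VI. Conclusions and future work

We determined the worst-case bias of proportional weighting under ratio consensus, for bounded non-constant i.i.d. batch sizes, Metropolis weights, degree-balanced networks and $m\le c_0n^2$. The threshold is $n^{2/3}$ rounds. It lies well below the worst-case consensus time because the first-order effect of the stragglers is reversible. It cannot be lowered because the second-order effect accumulates along a periodic network.

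Several questions remain. Our upper bound covers bounded-degree graphs, but the matching construction has degrees of order $\sqrt m$, and we do not know whether bounded degree suffices. We have not treated $b_i=0$, for which the denominator in (1) can vanish. Finally, our sharp bounds concern the limiting objective. The rate of approach to that limit, represented by $H$ in (2), remains to be determined.

## References

[1] T. Adikari and S. Draper, "Decentralized optimization with non-identical sampling in presence of stragglers," arXiv:2108.11071, 2021.

[2] N. Ferdinand, H. Al-Lawati, S. C. Draper and M. Nokleby, "Anytime MiniBatch: Exploiting stragglers in online distributed optimization," *ICLR*, 2019. arXiv:2006.05752.

[3] L. Xiao, S. Boyd and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," *IPSN*, 2005.

[4] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

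[5] G. Morral, P. Bianchi and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956, 2014.

[6] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Transactions on Automatic Control*, 2014.

[7] J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[8] A. Mahran, A. Maranjyan and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[9] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, 2015.

[10] S. N. Ethier and J. Lee, "The flashing Brownian ratchet and Parrondo's paradox," arXiv:1710.05295, 2017.

[11] Y. Nonaka, H. Ono, K. Sadakane and M. Yamashita, "The hitting and cover times of Metropolis walks," *Theoretical Computer Science*, 2010.

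[12] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *Journal of Theoretical Probability*, 1996.
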